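# The Reliability Function of Entanglement-Assisted Communication at High Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the optimal error exponent of entanglement-assisted communication over an arbitrary finite-dimensional quantum channel at every rate between $R_0=\frac23C_{\rm EA}+\frac13\widetilde I_{2/3}$ and the capacity $C_{\rm EA}$. Here $\widetilde I_{2/3}$ is the channel's sandwiched Rényi information. The interval is nonempty unless the Petz–Rényi information of order $1/2$ already equals the capacity. In this range the optimal error is $e^{-nE(R)}$ up to polynomial factors, and non-signaling assistance does not improve the exponent. The function $E$ is convex and is given by an optimization over plurisubharmonic functions of single-copy vectors. This optimization is infinite-dimensional, but a semidefinite program with polynomially many variables in $n$ approximates it within $O(\log n/n)$. The same functions give an exact formula for the regularized Petz–Rényi channel information of every order in $(0,1)$.

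## Introduction

The capacity of a channel is the largest rate at which the decoding error can be made to vanish. The *reliability function* gives the exponential speed at which it vanishes at smaller rates. For classical channels this function is known above a critical rate, where random coding meets the sphere-packing bound [1]. The same holds for classical-quantum channels, by Dalai's converse [2] and the coding theorems of Renes [3] and Li and Yang [4].

For general quantum channels, the model closest to Shannon's is entanglement-assisted (EA) communication. Its capacity has a single-letter formula [5]. So do its strong converse exponent [6, 7] and, by recent work of Fang and Song, its second-order rate [8]. Its reliability function has remained unknown.

## Reliability of Communication

The best known achievable exponent is due to Cheng and Liu [9] and is expressed through the Petz–Rényi channel information $I_\alpha$. Cheng and Berta [10] showed that $I_\alpha$ can be strictly superadditive, so this exponent must be regularized. They record the expectation that the regularized exponent is optimal above a critical rate, and they bound the regularization without evaluating it.

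Matching converses are available for classical-quantum channels [2, 11] and, as announced in [10], for covariant channels. The general converse is listed as open in [9, Table 3], with either entanglement or non-signaling assistance. To our knowledge, it was not even known whether the optimal exponent exists as a limit.

We determine the high-rate exponent without any structural assumption on the channel. Superadditivity shows that no single input state can describe the optimal strategy. We use instead a function that assigns an exponential weight to every input state, subject to a consistency condition with the channel's environment.

## System Model

All systems are finite-dimensional and logarithms are natural. Let $\mathscr N_{\mathsf A\to\mathsf B}$ have minimal Stinespring isometry $V:\mathsf A\to\mathsf{BE}$ and complementary channel $\mathscr N^c$, and let $\mathsf R\cong\mathsf A$. For a vector $v$, not necessarily normalized, $v_{\mathsf X}$ denotes the marginal of $|v\rangle\langle v|$ on $\mathsf X$.

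Let $\varepsilon^\star(n,R)$ be the infimum of the average error over EA codes with $M=\lfloor e^{nR}\rfloor$ messages and $n$ channel uses.

Consider a unit vector $\psi\in\mathsf R'\mathsf A^n$ with an arbitrary reference $\mathsf R'$, and put $\Psi=V^{\otimes n}\psi$. An operator $0\le T\le\mathbf 1$ on $\mathsf R'\mathsf B^n$ is an *$(\varepsilon,\beta)$-test* for $\psi$ if

$$\langle\Psi|\mathbf 1-T|\Psi\rangle\le\varepsilon,\qquad \operatorname{Tr}_{\mathsf R'}[\psi_{\mathsf R'}T]\le\beta\,\mathbf 1 .$$

The *meta-converse* $\varepsilon_{\rm MC}(n,R)$ is the least $\varepsilon$ for which some input has an $(\varepsilon,1/M)$-test. One may take $\psi$ to be a canonical purification. The problem is then a semidefinite program in the variables $\psi_{\mathsf R'}$ and $\psi_{\mathsf R'}^{1/2}T\psi_{\mathsf R'}^{1/2}$.

Matthews and Wehner [12] proved that $\varepsilon_{\rm MC}\le\varepsilon^\star$. The same lower bound holds for non-signaling codes. It is attained by non-signaling codes for $2M$ messages that use one additional noiseless bit [13].

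## Error Exponent and Potentials

The Petz–Rényi information of the channel is

$$I_\alpha(\mathscr N)=\max_{\psi_{\mathsf{RA}}}\min_{\sigma_{\mathsf B}}D_\alpha(\Psi_{\mathsf{RB}}\|\Psi_{\mathsf R}\otimes\sigma_{\mathsf B}).$$

The sandwiched information $\widetilde I_\alpha$ is defined in the same way, and $I_1=\widetilde I_1=C_{\rm EA}$. With $I_\alpha^\infty=\lim_n\frac1nI_\alpha(\mathscr N^{\otimes n})$, the exponent achieved in [9] is

$$E^\infty_{\rm r}(R)=\sup_{1/2\le\alpha<1}\frac{1-\alpha}{\alpha}\,(I^\infty_\alpha-R).$$

This leaves two questions.

> **(Q1)** What is the optimal exponent of $\varepsilon^\star(n,R)$?
>
> **(Q2)** What is $I_\alpha^\infty$?

One object answers both. Let $\mathcal J$ be a compact interval and $H$ a Hilbert space. A *potential* on $\mathcal J\times H$ is a continuous function $\phi:\mathcal J\times(H\setminus\{0\})\to\mathbb R$ with two properties:

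- $\phi(s,cv)=\phi(s,v)+\log|c|^2$ for all complex $c\ne0$.
- With $\phi(s,0)=-\infty$, the function $(z,v)\mapsto\phi(\operatorname{Re}z,v)$ is plurisubharmonic for $\operatorname{Re}z$ in the interior of $\mathcal J$.

In particular, $\phi$ is convex in $s$.

An *admissible pair* $\Phi=(\phi,\kappa)$ consists of potentials $\phi$ on $[-1,1]\times\mathsf{RA}$ and $\kappa$ on $[0,1]\times\mathsf{RBE}$ such that

$$
\begin{aligned}
&\text{(P1)}\quad \phi(-1,w)\le\log\|w_{\mathsf A}\|_\infty,\\
&\text{(P2)}\quad \phi(0,w)\ge\log\|w\|^2,\\
&\text{(P3)}\quad \kappa(0,y)\le\log\|y\|^2,\\
&\text{(P4)}\quad \kappa(1,y)\le\phi(0,w)\quad\text{whenever } y_{\mathsf{RE}}\le\mathbf 1_{\mathsf R}\otimes\mathscr N^c(w_{\mathsf A}).
\end{aligned}
$$

Informally, $e^{-n\phi(0,w)}$ is the weight allowed to $w_{\mathsf A}^{\otimes n}$ in the channel input. Condition (P4) transfers these weights to the environment. Put

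$$\Lambda_\Phi(s)=\max_{w\neq0}\,[\phi(s,w)-\kappa(s,Vw)],\qquad I^\Phi_\alpha=\frac{\Lambda_\Phi(1-\alpha)}{1-\alpha},$$

and define

$$E_{\rm sp}(R)=\inf_\Phi\ \sup_{0<\alpha<1}\ \frac{1-\alpha}{\alpha}\,(I_\alpha^\Phi-R).\tag{1}$$

Let $E_{\rm rc}(R)$ be the same expression with $\alpha$ restricted to $[1/2,1)$, and let $R_\infty=\inf\{R>0:E_{\rm sp}(R)<\infty\}$. These definitions involve only one copy of the channel.

## Exact Reliability Function

**Theorem 1 (Sphere-packing exponent).** *For every finite-dimensional channel, $E_{\rm sp}$ is nonnegative, convex and nonincreasing. For every $R>R_\infty$,*

$$\varepsilon_{\rm MC}(n,R)=e^{-nE_{\rm sp}(R)+O(\log n)} .$$

*For $0<R<R_\infty$, the error $\varepsilon_{\rm MC}(n,R)$ decays faster than any exponential.*

Our main result is that entanglement assistance attains this exponent at high rates.

**Theorem 2 (Reliability function).** *For every finite-dimensional channel and every rate $R>\widetilde I_{2/3}+2E_{\rm sp}(R)$,*

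$$\varepsilon^\star(n,R)=e^{-nE_{\rm sp}(R)+O(\log n)} .$$

*At every rate $R>0$, one has $\varepsilon^\star(n,R)\le e^{-nE_{\rm rc}(R)+O(\log n)}$.*

**Proposition 3 (Range of rates).** *One has $R_\infty\le\widetilde I_{2/3}$, and the rate condition of Theorem 2 holds for all*

$$R>R_0:=\tfrac23C_{\rm EA}+\tfrac13\widetilde I_{2/3}.$$

*Moreover, $R_0<C_{\rm EA}$ if and only if $I_{1/2}(\mathscr N)<C_{\rm EA}$.*

These statements answer (Q1) at high rates and are proved in Appendix D. In the excluded case $I_{1/2}=C_{\rm EA}$, the random-coding exponent is the straight line $C_{\rm EA}-R$. The usual critical rate then equals the capacity, as it does for some classical channels.

Theorem 1 also makes the exponent accessible to computation. For a fixed channel and $R>R_\infty$, blocklength $n=O(\delta^{-1}\log\delta^{-1})$ determines $E_{\rm sp}(R)$ within $\delta$. After restriction to permutation-invariant operators, the semidefinite program has polynomially many variables in $1/\delta$.

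The proof has two halves. At each blocklength, a fixed-point construction produces either a good code or an admissible pair (Appendix B). Conversely, an admissible pair limits the codes of *every* blocklength (Appendix C). For the converse, we dominate an arbitrary invariant input by a mixture of tensor powers weighted by $\phi$. The Ohsawa–Takegoshi extension theorem [14] then shows that a normalized domination constant is at most a polynomial times its own square root, at a slightly larger blocklength. The constant is therefore polynomial.

Several ingredients come from earlier work:

- Comparing norms on polynomials with plurisubharmonic weights by holomorphic extension is an idea from complex geometry; see Demailly [15] and Finski [16].
- De Finetti domination and universal states are standard [17, 18]. Fang and Song [8] use universal states on the same three systems.
- Our code combines position-based coding [19] with a measurement of Holevo [20]. The trimming of eigenspaces that precedes it is in the spirit of Li [21].

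## Single-Copy Formula for the Regularization

**Theorem 4 (Regularized Petz–Rényi information).** *For every finite-dimensional channel and $0<\alpha<1$,*

$$I_\alpha^\infty=\inf_\Phi I_\alpha^\Phi,\qquad 0\le I_\alpha^\infty-\frac1nI_\alpha(\mathscr N^{\otimes n})\le\frac{c\log n}{(1-\alpha)n}\quad(n\ge2),$$

*where $c$ depends only on the dimensions.*

This answers (Q2). The proof is in Appendix D. For the regularized Umegaki channel divergence, related questions of computation are studied in [22].

Theorem 4 also identifies the relation between the true exponent and the one achieved in [9]:

$$E_{\rm r}^\infty(R)=\sup_{1/2\le\alpha<1}\inf_\Phi\frac{1-\alpha}\alpha(I^\Phi_\alpha-R)\ \le\ E_{\rm rc}(R)\ \le\ E_{\rm sp}(R).$$

The regularized Petz exponent lets the pair depend on the order. The reliability function requires one pair for all orders. We neither use nor claim that these optimizations can be exchanged.

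## Discussion

The table summarizes the results for general finite-dimensional channels.

| Quantity | Earlier result | This work |
|---|---|---|
| EA error exponent | lower bound [9] | $E_{\rm sp}(R)$ for $R>R_0$ |
| Activated non-signaling exponent | lower bound [11] | $E_{\rm sp}(R)$ for $R>0$, $R\ne R_\infty$ |
| $I^\infty_\alpha$, $0<\alpha<1$ | upper and lower bounds [10] | $\inf_\Phi I^\Phi_\alpha$ |

Above $R_0$, non-signaling correlations reduce the error by at most a polynomial factor compared with shared entanglement.

Two limitations remain. First, outside the rate condition of Theorem 2 we only place the EA exponent between $E_{\rm rc}$ and $E_{\rm sp}$. The threshold $R_0$ is not optimal in general, since for classical-quantum channels the usual critical rate suffices. Second, (1) is an optimization over functions. It would be interesting to know which channels admit a finite-dimensional formula.

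## Appendix A: Definitions and Notation

Let $d=\dim\mathsf A$, and let $\mu$ be the least eigenvalue of $\mathscr N^c(\mathbf 1)$. Minimality of $V$ gives $\mu>0$. We write $\{X>x\}$ for a spectral projection and $X^0$ for a support projection. Integrals $\int dv$ are uniform averages over the unit sphere.

At blocklength $n\ge2$ we omit tensor powers on systems, on $V$ and on $\mathscr N^c$. *Invariant* means invariant under permutations of the copies. The notation $X\lesssim Y$ means $X\le n^cY$. Unless stated otherwise, $c$ and the constants in the appendices' $O(\cdot)$ estimates depend only on the channel and on upper bounds for the parameters $E$ and $R$.

The divergences are

$$D_\alpha(\omega\|\tau)=\frac{\log\operatorname{Tr}[\omega^\alpha\tau^{1-\alpha}]}{\alpha-1},\qquad \widetilde D_\alpha(\omega\|\tau)=\frac{\log\operatorname{Tr}\big[(\tau^{\frac{1-\alpha}{2\alpha}}\omega\,\tau^{\frac{1-\alpha}{2\alpha}})^\alpha\big]}{\alpha-1}.$$

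Both are nondecreasing in $\alpha$, and $\widetilde D_\alpha\le D_\alpha$. For $s=1-\alpha\in(0,1)$ and $\Psi=V\psi$, the Schmidt decomposition gives

$$\operatorname{Tr}[\Psi_{\mathsf{RB}}^{1-s}(\Psi_{\mathsf R}\otimes\sigma)^s]=\langle\Psi|\Psi_{\mathsf R}^s\otimes\sigma^s\otimes\Psi_{\mathsf E}^{-s}|\Psi\rangle.\tag{A1}$$

By the Sibson identity [18], the maximum of (A1) over states $\sigma$ is $Q_\alpha(\psi_{\mathsf A})^\alpha$, where

$$Q_\alpha(\psi_{\mathsf A})=\operatorname{Tr}\big[(\operatorname{Tr}_{\mathsf R}[\Psi_{\mathsf R}^{1-\alpha}\Psi_{\mathsf{RB}}^\alpha])^{1/\alpha}\big].$$

The maximizer is proportional to the operator inside the outer trace. The function $Q_\alpha$ is convex [10, Proposition B.1].

Let $\Pi_\lambda$ be the Schur–Weyl projections on $H^{\otimes n}$, and let $f_\lambda$ be the dimensions of the corresponding representations of $S_n$. Put $u_H=\sum_\lambda f_\lambda^{-1}\Pi_\lambda$. This operator commutes with every invariant operator, and

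$$(\dim H)^{-n}\mathbf 1\le u_H\le\mathbf 1,\qquad \operatorname{Tr}u_H\le(n+1)^{(\dim H)^2}.$$

An invariant $X\ge0$ has the form $\bigoplus_\lambda X_\lambda\otimes\mathbf 1_{f_\lambda}$, so

$$X\le\operatorname{Tr}[X]\,u_H,\qquad\|X\|_\infty\le\operatorname{Tr}[u_HX].\tag{A2}$$

Below, *polynomial* means a homogeneous holomorphic polynomial of degree $n$. A polynomial $p$ on $H$ defines a linear functional $\hat p$ on $\operatorname{Sym}^nH$ by $\hat p(v^{\otimes n})=p(v)$.

**Lemma A.1.**

*(a) For $X\in\operatorname{Sym}^n(H\otimes H')$,*

$$|\hat p(X)|^2\lesssim\operatorname{Tr}[u_HX_H]\max_{\|v_H\|_\infty\le1}|p(v)|^2 .$$

*(b) If the maximum and minimum of a norm $\|\cdot\|_*$ on the unit sphere of $H$ have ratio at most $\chi$, then*

$$\max_{\|v\|_*\le1}|p(v)|^2\le e^2(2n\chi)^{2\dim H}\int|p(v)|^2\|v\|_*^{-2n}\,dv.$$

*Proof.* (a) Let $r=\min(\dim H,\dim H')$. Let $\Sigma$ be the average of $|v\rangle\langle v|^{\otimes n}$ over the $U(H)\times U(H')$ orbit of $\sum_{i\le r}|ii\rangle$. Every vector in this orbit has $\|v_H\|_\infty=1$.

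Under this group, $\operatorname{Sym}^n(H\otimes H')$ is a multiplicity-free sum of irreducible subspaces. They are cut out by the $\Pi_\lambda$ on $H^{\otimes n}$, for $\lambda$ with at most $r$ rows. On each subspace, $\Sigma$ is scalar with trace at least $f_\lambda$. Hence $\Sigma^{-1}\le\dim\operatorname{Sym}^n(H\otimes H')\,u_H$ on the symmetric subspace. Cauchy–Schwarz with respect to $\Sigma$ proves the claim.

(b) Fix $v_0$ with $\|v_0\|=1/2$. On the ball of radius $1/(2n\chi)$ around $v_0$, we have $\|v\|_*\le(1+1/n)\|v_0\|_*$. Apply the sub-mean-value inequality to $|p|^2$ on this ball, and enlarge the integration domain to the unit ball. Since $|p|^2\|\cdot\|_*^{-2n}$ is homogeneous of degree zero, its averages over the unit ball and the unit sphere agree. ∎

## Appendix B: Codes or Admissible Pairs

For an invariant operator $\rho>0$ on $\mathsf A^n$, write $K=K(\rho)=u_{\mathsf B}\otimes\mathscr N^c(\rho)^{-1}$.

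### Pairs from invariant operators

**Lemma B.1.** *Suppose $\operatorname{Tr}\rho\le1$. Let $O(s)=\sum_jx_j^{-s}O_j$ be a finite sum with $x_j>0$ and $O_j\ge0$, such that*

$$O(-1)\lesssim u_{\mathsf A},\qquad u_{\mathsf A}\rho^{-1}\lesssim O(0).$$

*Then there is an admissible pair with the following properties for all $s\in[0,1]$ and $a>0$.*

*(a) If $O(s)\le aV^\dagger K^sV$, then $e^{n\Lambda_\Phi(s)}\lesssim a$.*

*(b) If $O(s)\le a\,u_{\mathsf A}^{-s}$, then $e^{n\Lambda_\Phi(s)}\lesssim a\exp(ns\widetilde I_{1/(1+s)})$.*

*Proof.* Define

$$\phi_0(s,w)=\tfrac1n\log\operatorname{Tr}[O(s)w_{\mathsf A}^{\otimes n}],\qquad\kappa(s,y)=\tfrac1n\log\operatorname{Tr}[K^sy_{\mathsf{BE}}^{\otimes n}].$$

With $s=\operatorname{Re}z$, each trace is a finite sum of squared moduli of holomorphic functions and is positive for nonzero vectors. Both functions are therefore potentials, and (P3) holds with equality.

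The hypothesis on $O(-1)$ gives $e^{n\phi_0(-1,w)}\lesssim\|w_{\mathsf A}\|_\infty^n$. Applying (A2) to $\rho^{-1/2}w_{\mathsf A}^{\otimes n}\rho^{-1/2}$ gives

$$w_{\mathsf A}^{\otimes n}\lesssim e^{n\phi_0(0,w)}\rho.$$

Taking the trace yields $\|w\|^{2n}\lesssim e^{n\phi_0(0,w)}$.

Suppose $y_{\mathsf{RE}}\le\mathbf 1\otimes\mathscr N^c(w_{\mathsf A})$. By the last display, the $\mathsf{RE}$ marginal of $\mathscr N^c(\rho)^{-1/2}y^{\otimes n}$ has norm $\lesssim e^{n\phi_0(0,w)}$. Its $\mathsf B$ marginal has the same norm, so $e^{n\kappa(1,y)}\lesssim e^{n\phi_0(0,w)}$.

Consequently, for a suitable $\delta=O(\log n/n)$, the potentials $\phi=\phi_0+(1+2s)\delta$ and $\kappa$ form an admissible pair. Claim (a) is immediate.

For (b), scale $w$ so that $w_{\mathsf A}=\pi^{1+s}$ for a state $\pi$. Since $\pi^{\otimes n}\le u_{\mathsf A}$ and these operators commute, $e^{n\phi_0(s,w)}\le a$. For a state $\sigma$ on $\mathsf B$, put

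$$X=\operatorname{Tr}_{\mathsf B}[\sigma^{s/2}V\pi^{1+s}V^\dagger\sigma^{s/2}].$$

Using $\sigma^{\otimes n}\le u_{\mathsf B}$, Hölder's inequality and $\operatorname{Tr}\rho\le1$, we obtain

$$e^{n\kappa(s,Vw)}\ge\operatorname{Tr}[X^{\otimes n}\mathscr N^c(\rho)^{-s}]\ge\|X\|_{1/(1+s)}^n.$$

If $\Psi$ is the purified output for input $\pi$, then $X$ is the $\mathsf E$ marginal of $(\Psi_{\mathsf R}\otimes\sigma)^{s/2}\Psi$. Comparing with the complementary marginal gives

$$\|X\|_{1/(1+s)}=\exp\big(-s\widetilde D_{1/(1+s)}(\Psi_{\mathsf{RB}}\|\Psi_{\mathsf R}\otimes\sigma)\big).$$

Optimizing $\sigma$ proves (b). ∎

### Smoothing

**Lemma B.2.** *Let $\Psi\in\mathsf{SE}$ be a unit vector whose marginal $\Psi_{\mathsf E}$ has spectrum in $(e^{-\ell},1]$ for an integer $\ell\ge1$. For every $\Psi'\in\mathsf{SE}$ there is a vector $\Theta$ such that*

$$\|\Psi-\Theta\|\le5\ell\|\Psi-\Psi'\|,\qquad\Theta_{\mathsf S}^{1-b}\le4\,(\Psi_{\mathsf E}^{-b/2}\Psi')_{\mathsf S}\quad\text{for }b\in\{\tfrac12,1\}.$$

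*Proof.* Put $\tau=\Psi_{\mathsf S}$ and $\Delta=\|\Psi-\Psi'\|$. Since $\Psi_{\mathsf E}>0$, we can write $\Psi'=X\Psi$ with $X$ acting on $\mathsf S$. Then $(\Psi_{\mathsf E}^{-b/2}\Psi')_{\mathsf S}=X\tau^{1-b}X^\dagger$.

Let $W=(\mathbf 1-X)^\dagger(\mathbf 1-X)$, so that $\operatorname{Tr}[\tau W]=\Delta^2$. For $0\le k<\ell$, let $\Pi_k$ be the spectral projection of $\tau$ for $(e^{-k-1},e^{-k}]$. Within its range, let $\Pi'_k$ be the spectral projection of $\Pi_kW\Pi_k$ for $[0,1/(4\ell^2)]$.

Put $\Pi'=\sum_k\Pi_k'$ and $\Theta=X\Pi'\Psi$. Then

$$\|(\mathbf 1-X)\Pi'\|_\infty\le\tfrac12,\qquad\Pi'\tau\Pi'\le\sum_ke^{-k}\Pi'_k\le e\tau,\qquad(\Pi'\tau\Pi')^{1/2}\le\sqrt e\,\tau^{1/2}.$$

Moreover,

$$\|(\mathbf 1-\Pi')\Psi\|^2\le4\ell^2\sum_ke^{-k}\operatorname{Tr}[\Pi_kW]\le4e\ell^2\Delta^2,\qquad\|(\mathbf 1-X)\Pi'\Psi\|^2\le e\Delta^2 .$$

These two estimates prove the distance bound.

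All singular values of $Y=X\Pi'$ on the range of $\Pi'$ are at least $1/2$. Hence $\Theta_{\mathsf S}^0\le4YY^\dagger\le4X\tau^0X^\dagger$.

For any contraction $C$ and $B\ge0$, we have $(CB^{1/2}C^\dagger)^2\le CBC^\dagger$, and so $CB^{1/2}C^\dagger\le(CBC^\dagger)^{1/2}$. Apply this with $B=\Theta_{\mathsf S}$ and $C$ equal to half the pseudoinverse of $Y$. Conjugating by $Y$ gives

$$\Theta_{\mathsf S}^{1/2}\le2X(\Pi'\tau\Pi')^{1/2}X^\dagger\le4X\tau^{1/2}X^\dagger.\qquad∎$$

### The dichotomy

**Proposition B.3.** *Let $E\ge0$, $R>0$ and $b\in\{\frac12,1\}$. There is $\delta_n=O(\log n/n)$ such that, for every $n\ge2$, at least one of the following holds.*

*(I) Some admissible pair satisfies $\Lambda_\Phi(s)\le(1-s)E+sR+\delta_n$ for $0\le s\le b$. If $R\ge\widetilde I_{2/3}+2E$, the inequality holds for $0\le s\le1$.*

*(II) For $b=1$, $\varepsilon_{\rm MC}(n,R-\delta_n)\lesssim e^{-nE}$. For $b=\frac12$, $\varepsilon^\star(n,R)\lesssim e^{-nE}$.*

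*Proof.* Put $\eta=e^{-nE}$, $t=e^{n(R-E)}$, $u=u_{\mathsf A}$ and $f(v)=\min(1,v^b)$. Let $x_j=\frac12\eta d^{-n}e^j$ for $0\le j\le J$, where $J=O(n)$ is the first index with $x_J\ge2$.

For an invariant $\rho>0$, define

$$P_j=\{\eta u\le x_j\},\qquad Z_j=\eta^{-1}x_jP_jV^\dagger f(tx_jK(\rho))V,\qquad G_j=u(u+Z_j)^{-1}.$$

The projections $P_j$ commute with all invariant operators and increase with $j$, and $P_0=0$. Thus $Z_j\ge0$ increases with $j$, while $G_j$ decreases from $G_0=\mathbf 1$.

The continuous map $\rho\mapsto\sum_jx_jG_j$ preserves the set of invariant operators between $x_0\mathbf 1$ and $(\sum_jx_j)\mathbf 1$. By Brouwer's theorem it has a fixed point,

$$\rho=\sum_jx_jG_j .$$

*Case 1: $\operatorname{Tr}\rho\le1$.* Set $O_j=x_j^{-1}u(\mathbf 1-G_j)$. Then $O(-1)\le(J+1)u$.

With $G_{J+1}=0$, the operators $\Delta_j=G_j-G_{j+1}$ form a POVM, and $\rho\ge\sum_jx_j\Delta_j$. Operator convexity of the inverse gives

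$$\rho^{-1}\le\sum_jx_j^{-1}\Delta_j\le e\sum_jx_j^{-1}(\mathbf 1-G_j)+x_J^{-1}\mathbf 1 .$$

The last term is at most $\rho^{-1}/2$. Hence $u\rho^{-1}\le2e\,O(0)$, and Lemma B.1 applies.

For $s\le b$, use $u(\mathbf 1-G_j)\le Z_j$ and $f(v)\le v^s$ to get

$$x_j^{-s}O_j\le\eta^{-1}t^sV^\dagger K^sV.$$

Lemma B.1(a) now gives the first claim in (I).

Also, $\mathbf 1-G_j\le P_j$, so $x_j^{-s}O_j\le\eta^{-1-s}u^{-s}$. For $s\ge1/2$, Lemma B.1(b) gives

$$\Lambda_\Phi(s)\le(1+s)E+s\widetilde I_{2/3}+\delta_n.$$

This proves the second claim in (I).

*Case 2: $\nu:=\operatorname{Tr}\rho>1$.* Put $\rho_j=x_jG_j$. Separating the ranges of $P_j$ and $\mathbf 1-P_j$ gives

$$\operatorname{Tr}[\rho_jV^\dagger f(tx_jK)V]\le\eta\operatorname{Tr}[G_jZ_j]+x_j\operatorname{Tr}[\mathbf 1-P_j]\le2\eta\operatorname{Tr}u.\tag{B1}$$

Let $\psi_j$ be the canonical purification of $\rho_j$. On $\mathsf R'=\mathbb C^{J+1}\otimes\mathsf R^n$, define

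$$\psi=\nu^{-1/2}\sum_j|j\rangle\psi_j,\qquad\hat x=\nu^{-1}\sum_jx_j|j\rangle\langle j|\otimes\mathbf 1 .$$

Then $\psi$ is an invariant unit vector with $\psi_{\mathsf A}=\rho/\nu$. The pinching inequality gives $\psi_{\mathsf R'}\le(J+1)\hat x$.

Let $\Psi=V\psi$ and $L=t\hat x\otimes u_{\mathsf B}\otimes\Psi_{\mathsf E}^{-1}$. By (B1), $\langle\Psi|f(L)|\Psi\rangle\lesssim\eta$. Therefore $\Psi'=\{L\le1\}\Psi$ satisfies

$$\|\Psi-\Psi'\|^2\lesssim\eta,\qquad\langle\Psi'|L^b|\Psi'\rangle\lesssim\eta .$$

Since $\Psi_{\mathsf E}\ge(x_0\mu^n/\nu)\mathbf 1\ge e^{-O(n)}\mathbf 1$, Lemma B.2 applies with $\mathsf S=\mathsf R'\mathsf B$ and $\ell=O(n)$. It gives a vector $\Theta$ with $\|\Psi-\Theta\|^2\lesssim\eta$.

The operator $\Xi=\operatorname{Tr}_{\mathsf R'}[\hat x^b(\Psi_{\mathsf E}^{-b/2}\Psi')_{\mathsf R'\mathsf B}]$ is positive and invariant. It satisfies $\operatorname{Tr}[u_{\mathsf B}^b\Xi]\lesssim\eta t^{-b}$. Apply (A2) to $u_{\mathsf B}^b\Xi$, and use Lemma B.2 and $\psi_{\mathsf R'}^b\lesssim\hat x^b$. This yields

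$$\operatorname{Tr}_{\mathsf R'}[\psi_{\mathsf R'}^b\Theta_{\mathsf R'\mathsf B}^{1-b}]\lesssim\Xi\lesssim\eta t^{-b}u_{\mathsf B}^{1-b}.\tag{B2}$$

If $b=1$, take $T=\Theta_{\mathsf R'\mathsf B}^0$. Its error is at most $\|\Psi-\Theta\|^2$, and (B2) gives $\beta\lesssim\eta/t=e^{-nR}$. This is (II).

If $b=1/2$, let Alice and Bob share $M$ copies of $\psi$. To transmit message $k$, Alice sends her part of the $k$th copy. Consider the operators

$$S_k=\Theta_{\mathsf R'_k\mathsf B}\otimes\bigotimes_{l\ne k}\psi_{\mathsf R'_l},$$

which have equal traces. Holevo's lemma [20, Eq. (7)] provides a POVM $\{M_k\}$ with

$$\operatorname{Tr}[S_k(\mathbf 1-M_k)]\le\sum_{l\ne k}\operatorname{Tr}[S_k^{1/2}S_l^{1/2}].$$

By (B2), the right side is at most

$$M\operatorname{Tr}\big[(\operatorname{Tr}_{\mathsf R'}[\psi_{\mathsf R'}^{1/2}\Theta_{\mathsf R'\mathsf B}^{1/2}])^2\big]\lesssim M\eta^2/t\le\eta .$$

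Replacing $\Theta$ by the true output $\Psi$ increases the square root of the error by at most $\|\Psi-\Theta\|$. This proves (II). ∎

## Appendix C: The Converse

We use the following result.

**Extension theorem** (Ohsawa–Takegoshi [14]). *Let $U\subset\mathbb C^r$ be a bounded pseudoconvex domain, $\varphi$ a plurisubharmonic function on $U$, and $L$ a complex affine subspace. Every holomorphic $f$ on $U\cap L$ with finite weighted norm has a holomorphic extension $F$ to $U$ with*

$$\int_U|F|^2e^{-\varphi}\le c\int_{U\cap L}|f|^2e^{-\varphi}.$$

*The constant depends only on $r$ and the diameter of $U$.*

The theorem is usually stated for hyperplanes, and iteration gives this form. Its constant does not depend on the weight, which is essential below.

For a potential $\phi$, write $\|p\|_{\phi,s}^2=\int|p(v)|^2e^{-n\phi(s,v)}dv$. The integral is over the unit sphere of the space on which $p$ is defined.

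**Lemma C.1.** *Let $\phi$ be a potential on $\mathcal J\times H$, with $\mathcal J=[-1,1]$ or $[0,1]$. Let $p$ be a polynomial on a subspace $H_0\subseteq H$. The following hold with $c$ depending only on $\dim H$.*

*(a) If $s_0$ is interior to $\mathcal J$, there are polynomials $p_j$ on $H$, $j\in\mathbb Z$, with $\sum_jp_j|_{H_0}=p$ and*

$$\int_{\mathcal J}e^{j(s-s_0)}\|p_j\|_{\phi,s}^2\,ds\le c\|p\|^2_{\phi,s_0}\quad\text{for every }j.$$

*(b) For every $j\in\mathbb Z$, there is a polynomial extension $q$ of $p$ to $H$ with*

$$\int_{\mathcal J}e^{js}\|q\|_{\phi,s}^2\,ds\le c\int_{\mathcal J}e^{js}\|p\|_{\phi,s}^2\,ds .$$

*Proof.* Let $U$ be the product of the annulus $\{\log|\zeta|^2\in\operatorname{int}\mathcal J\}$ and the unit ball of $H$. Use the weight $n\phi(\log|\zeta|^2,v)$. For (a), extend $p$ from $\{e^{s_0/2}\}\times H_0$. For (b), extend $\zeta^jp(v)$ from $\mathbb C\times H_0$.

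Expand the extension in powers of $\zeta$ and homogeneous components in $v$. The weight is invariant under separate phase rotations of $\zeta$ and $v$, so these components are orthogonal. Keep those of degree $n$ in $v$.

Their weighted squared moduli are homogeneous of degree zero, so ball integrals are fixed multiples of sphere integrals. In (a), let $p_j$ be the coefficient of $(\zeta e^{-s_0/2})^j$. In (b), let $q$ be the coefficient of $\zeta^j$. ∎

### Estimates from the boundary conditions

Fix an admissible pair with $\max_{[0,1]}\Lambda_\Phi\le g$. In this subsection and the next, constants depend on the pair only through $g$.

On unit vectors, (P2) and (P3) give $0\le\phi(0,w)\le g$. Taking $w_{\mathsf A}=\mathbf 1/\mu$ in (P4) gives $\kappa(1,y)\le g+\log(d/\mu)$. Also, $\phi(1,w)\le\kappa(1,Vw)+g$. By (P1), (P3) and convexity in $s$, both potentials are bounded above by $O(1)$ on the unit spheres.

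Put $D=\dim(\mathsf{RBE})$, and define

$$d\nu(w)=(\det w_{\mathsf A})^De^{-n\phi(0,w)}dw,\qquad\Omega_n=\int\mathscr N^c(w_{\mathsf A})^{\otimes n}d\nu(w),\qquad K_n=u_{\mathsf B}\otimes\Omega_n^{-1}.$$

We have $\Omega_n\le\mathbf 1$. Restricting the integral to $w_{\mathsf A}\ge\mathbf 1/(2d)$ gives $\Omega_n\ge e^{-O(n)}\mathbf 1$. Thus $\|\log K_n\|_\infty=O(n)$.

**Lemma C.2.** *For polynomials $p$ on $\mathsf{RA}$ and $q$ on $\mathsf{RBE}$, and symmetric vectors $X$ and $Y$,*

$$
\begin{aligned}
|\hat p(X)|^2&\lesssim\|X_{\mathsf A}\|_\infty\|p\|_{\phi,s}^2&&\text{if }-1\le s\le-1+1/n,\\
|\hat q(Y)|^2&\lesssim\|Y\|^2\|q\|_{\kappa,s}^2&&\text{if }0\le s\le1/n,\\
|\hat q(Y)|^2&\lesssim\langle Y|K_n|Y\rangle\|q\|_{\kappa,s}^2&&\text{if }1-1/n\le s\le1.
\end{aligned}
$$

*Proof.* In the first two ranges, convexity in $s$ gives, respectively,

$$n\phi(s,w)\le n\log\|w_{\mathsf A}\|_\infty+O(1),\qquad n\kappa(s,y)\le n\log\|y\|^2+O(1).$$

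Apply Lemma A.1(b), followed by Lemma A.1(a) with $H=\mathsf A$ or $H=\mathbb C$, respectively.

For the third estimate, take a unit vector $w$ with $w_{\mathsf A}>0$. Put $\tau_w=\mathscr N^c(w_{\mathsf A})$, so that $\mu(\det w_{\mathsf A})\mathbf 1\le\tau_w\le\mathbf 1$. Define the norm

$$\|y\|_w=\|(\tau_w^{-1/2}y)_{\mathsf B}\|_\infty^{1/2}.$$

Its ratio in Lemma A.1(b) satisfies $\chi^2\le\dim\mathsf B/(\mu\det w_{\mathsf A})$.

If $\|y\|_w=1$, then $y_{\mathsf{RE}}\le\mathbf 1\otimes\tau_w$ and $\|y\|^2\le d$. By (P2)–(P4) and convexity, $n\kappa(s,y)\le n\phi(0,w)+\log d$. Lemma A.1(b) therefore gives

$$\max_{\|y\|_w\le1}|q(y)|^2\lesssim(\det w_{\mathsf A})^{-D}e^{n\phi(0,w)}\|q\|^2_{\kappa,s}.\tag{C1}$$

The $\nu$-integral of the right side is $\|q\|_{\kappa,s}^2$.

Now put $Y_w=(\tau_w^{1/2})^{\otimes n}\Omega_n^{-1}Y$. Then

$$Y=\int(\tau_w^{1/2})^{\otimes n}Y_w\,d\nu,\qquad\int\langle Y_w|u_{\mathsf B}|Y_w\rangle\,d\nu=\langle Y|K_n|Y\rangle .$$

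Apply Lemma A.1(a), with $H=\mathsf B$, to $Y_w$ and the polynomial $v\mapsto q(\tau_w^{1/2}v)$. The claim follows from (C1) and Cauchy–Schwarz in $\nu$. ∎

### Domination constants

The determinant in $\nu$ compensates for nearly singular inputs. We pay for it with a fixed number of extra channel uses.

Let $\xi$ be the pure antisymmetric state on $\mathsf A^d$, and put $m=dD$. Starting from an invariant state $\rho_n$, define $\rho_{k+m}$ recursively as the symmetrization of $\rho_k\otimes\xi^{\otimes D}$, for $k=n,n+m,\dots$. At length $k$, polynomials have degree $k$ and $\lesssim$ refers to powers of $k$.

Let $c_k$ be the least constant such that

$$\rho_k\le c_k\int w_{\mathsf A}^{\otimes k}e^{-k\phi(0,w)}dw.$$

Taking traces gives $c_k\ge1$. Since $\rho_k$ has a symmetric purification and $\phi(0,\cdot)\le g$, we also have $c_k\le e^{O(k)}$.

Next, $\rho_k\otimes\xi^{\otimes D}\le(k+m)^m\rho_{k+m}$ and $\operatorname{Tr}[\xi w_{\mathsf A}^{\otimes d}]=\det w_{\mathsf A}$. Contract the defining inequality for $c_{k+m}$ with $\xi^{\otimes D}$, use $\phi(0,\cdot)\ge0$, and apply $\mathscr N^c$. This gives

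$$\mathscr N^c(\rho_k)\lesssim c_{k+m}\Omega_k.\tag{C2}$$

Let $\psi$ be the canonical purification of $\rho_k$, and put $\Psi=V\psi$. The rank-one operator $|\psi\rangle\langle\psi|$ is at most $a\int|w\rangle\langle w|^{\otimes k}e^{-k\phi(0,w)}dw$ exactly when $|\hat p(\psi)|^2\le a\|p\|_{\phi,0}^2$ for all $p$. Hence

$$c_k\le\sup\{|\hat p(\psi)|^2:\|p\|_{\phi,0}\le1\}.$$

For such a $p$, Lemma C.1(a) gives $p=\sum_jp_j$ with

$$\int_{-1}^1e^{js}\|p_j\|_{\phi,s}^2\,ds=O(1).\tag{C3}$$

Restrict this integral to $[\frac12,1]$ or $[-1,-\frac12]$, according to the sign of $j$. Since $\phi\le O(1)$ on the sphere, Lemma A.1 gives $|\hat p_j(\psi)|^2\le e^{O(k)-|j|/2}$. Thus the terms beyond a cutoff $j_k=O(k)$ contribute at most $1/2$ to $|\hat p(\psi)|$. As $c_k\ge1$, it follows that

$$c_k\lesssim\sup_p\max_{|j|\le j_k}|\hat p_j(\psi)|^2.\tag{C4}$$

For $|j|\le j_k$, the factor $e^{js}$ varies by only a constant factor on any interval of length $1/k$. Let $x>0$ and $\Pi=\{\psi_{\mathsf R}>x\}$. The marginals of $(\mathbf 1-\Pi)\psi$ have norm at most $x$. So (C3) and the first estimate of Lemma C.2 give

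$$|\hat p_j((\mathbf 1-\Pi)\psi)|^2\lesssim e^jx.\tag{C5}$$

Finally, suppose positive numbers $h_k=h_0e^{ak}$, with $h_0$ fixed and $a=O(1)$, satisfy

$$\gamma_k\lesssim\sqrt{\gamma_{k+m}},\qquad\gamma_k:=\max(1,c_k/h_k).\tag{C6}$$

Since $\log\gamma_k$ grows at most linearly, iteration gives

$$\log\gamma_n\le c\sum_{i\ge0}2^{-i}\log(n+im)=O(\log n).$$

Together with $c_n\ge1$, this proves $h_n\gtrsim1$. The same argument applies if $h_k$ is the maximum of two such sequences.

### Converse for coding

**Proposition C.3.** *Let $E,R\ge0$, and suppose an admissible pair satisfies $\Lambda_\Phi(s)\le(1-s)E+sR$ on $[0,1]$. Then every $(\varepsilon,\beta)$-test at blocklength $n$, with $\beta>0$, satisfies*

$$\max(\varepsilon e^{nE},\beta e^{nR})\gtrsim1 .$$

*The implied constant is independent of the pair.*

*Proof.* We may take $g=\max(E,R)$. The constraints defining a test are convex in the semidefinite-program variables and invariant under permutations. We may therefore assume that the input $\rho_n$ is invariant.

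Appending inputs whose outputs the test ignores preserves $\varepsilon$ and $\beta$. Thus every $\rho_k$ has an invariant $(\varepsilon,\beta)$-test $T$. Put $h_k=\max(\varepsilon e^{kE},\beta e^{kR})$.

Identify $\mathsf{RA}$ with its image under $V$. On this subspace, the potential $\kappa(s,\cdot)+(1-s)E+sR$ dominates $\phi(s,\cdot)$. By (C3) and Lemma C.1(b), each $p_j$ has an extension $q_j$ with

$$\int_0^1e^{js-k[(1-s)E+sR]}\|q_j\|_{\kappa,s}^2\,ds=O(1).$$

For $|j|\le j_k$, restrict the integral to either end interval of length $1/k$. Lemma C.2 gives

$$|\hat q_j(Y)|^2\lesssim e^{kE}\|Y\|^2,\qquad|\hat q_j(Y)|^2\lesssim e^{kR-j}\langle Y|K_k|Y\rangle.$$

Decompose

$$\hat p_j(\psi)=\hat p_j((\mathbf 1-\Pi)\psi)+\hat q_j(\Pi(\mathbf 1-T)\Psi)+\hat q_j(\Pi T\Psi).$$

All three vectors are symmetric, and the second has squared norm at most $\varepsilon$.

By (C2), the $\mathsf{RB}$ marginal of $\Omega_k^{-1/2}\Psi$ has norm $\lesssim c_{k+m}$. Since $T^2\le T$ and $\Pi\le\psi_{\mathsf R}/x$,

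$$\langle\Pi T\Psi|K_k|\Pi T\Psi\rangle\lesssim c_{k+m}\operatorname{Tr}[(\Pi\otimes u_{\mathsf B})T]\lesssim c_{k+m}\beta/x.$$

Combining these estimates with (C5),

$$|\hat p_j(\psi)|^2\lesssim e^jx+h_k+\frac{h_kc_{k+m}}{e^jx}.$$

Choose $e^jx=\sqrt{h_kc_{k+m}}$. Then (C4) gives $c_k\lesssim h_k+\sqrt{h_kc_{k+m}}$. This implies (C6), so $h_n\gtrsim1$. ∎

### Converse for the Petz–Rényi information

**Proposition C.4.** *Every admissible pair satisfies $I_\alpha^\infty\le I_\alpha^\Phi$ for $0<\alpha<1$.*

*Proof.* Here constants may depend on $\Phi$ and on $s_0=1-\alpha$, and $n$ is sufficiently large. Put

$$\mathcal Q=e^{-s_0I_\alpha(\mathscr N^{\otimes n})},\qquad h_k=\mathcal Qe^{k\Lambda_\Phi(s_0)}.$$

By convexity of $Q_\alpha$, an optimal input $\rho_n$ can be chosen invariant. The function $Q_\alpha$ is also multiplicative and equals one on pure inputs. Hence $Q_\alpha(\rho_k)^\alpha\le\mathcal Q$ for all $k$ in the sequence.

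By (C2) and operator monotonicity, $\Omega_k^{-s_0}\lesssim c_{k+m}^{s_0}\Psi_{\mathsf E}^{-s_0}$ after compression to the support of $\Psi_{\mathsf E}$. Equation (A1), with $\sigma=u_{\mathsf B}/\operatorname{Tr}u_{\mathsf B}$, now yields

$$\langle\Pi\Psi|K_k^{s_0}|\Pi\Psi\rangle\le x^{-s_0}\langle\Psi|\Psi_{\mathsf R}^{s_0}\otimes K_k^{s_0}|\Psi\rangle\lesssim\mathcal Q\,(c_{k+m}/x)^{s_0}.\tag{C7}$$

Convexity and boundedness make $\phi$ Lipschitz in $s$ near $s_0$, uniformly on the sphere. Thus (C3) gives $\|p_j\|_{\phi,s_0}^2\lesssim e^{-js_0}$ for $|j|\le j_k$.

Fix such a $j$, and put $A=e^{k\Lambda_\Phi(s_0)-js_0}$. Apply Lemma C.1(a) to $\kappa$ and the image of $V$. It gives $p_j=\sum_iq_i\circ V$ with

$$\int_0^1e^{i(s-s_0)}\|q_i\|_{\kappa,s}^2\,ds\lesssim A.$$

Split a symmetric vector $Y$ with the projection $\{K_k>e^i\}$. Apply the second estimate of Lemma C.2 on its range and the third on its complement. This gives

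$$|\hat q_i(Y)|^2\lesssim Ae^{|i|/k}\langle Y|\min(e^{is_0},e^{-i(1-s_0)}K_k)|Y\rangle .$$

With $\theta=\min(s_0,1-s_0)$, the minimum is at most

$$K_k^{s_0}\exp\big[-\theta\,(|i|-\|\log K_k\|_\infty)_+\big].$$

Since $\|\log K_k\|_\infty=O(k)$, summing square roots over $i$ gives, for $k\ge2/\theta$,

$$\Big|\sum_i\hat q_i(Y)\Big|^2\lesssim A\langle Y|K_k^{s_0}|Y\rangle.$$

Take $Y=\Pi\Psi$. Equations (C5) and (C7) give

$$|\hat p_j(\psi)|^2\lesssim e^jx+h_k\Big(\frac{c_{k+m}}{e^jx}\Big)^{s_0}.$$

Optimizing $x$ and using (C4), we obtain $c_k\lesssim(h_kc_{k+m}^{s_0})^{1/(1+s_0)}$. As $s_0/(1+s_0)\le1/2$, this implies (C6). Therefore

$$s_0I_\alpha(\mathscr N^{\otimes n})\le n\Lambda_\Phi(s_0)+O(\log n).$$

Divide by $n$ and let $n\to\infty$. ∎

## Appendix D: Proofs of the Main Results

Since $\Lambda_\Phi$ is continuous, (1) is equivalent to

$$E_{\rm sp}(R)=\inf\{E:\text{some admissible pair has }\Lambda_\Phi(s)\le(1-s)E+sR\text{ on }[0,1]\}.\tag{D1}$$

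The same statement holds for $E_{\rm rc}$ with $[0,\frac12]$ in place of $[0,1]$.

**Proof of Proposition 3.** Apply Lemma B.1 with $\rho=u_{\mathsf A}/\operatorname{Tr}u_{\mathsf A}$ and $O(s)=u_{\mathsf A}\rho^{-1-s}$. Part (b) gives admissible pairs with

$$\Lambda_\Phi(s)\le s\widetilde I_{1/(1+s)}+O(\log n/n).$$

For $R\ge\widetilde I_{2/3}$, considering $s\le1/2$ and $s\ge1/2$ separately shows that

$$s\widetilde I_{1/(1+s)}\le sR+(1-s)(C_{\rm EA}-R)_+.$$

Apply this at rate $R-O(\log n/n)$ and let $n\to\infty$ in (D1). We obtain

$$E_{\rm sp}(R)\le(C_{\rm EA}-R)_+\qquad\text{for }R>\widetilde I_{2/3}.$$

Hence $R_\infty\le\widetilde I_{2/3}$, and $R>R_0$ implies $R>\widetilde I_{2/3}+2E_{\rm sp}(R)$.

If $I_{1/2}=C_{\rm EA}$, then $R_0=C_{\rm EA}$, because $I_{1/2}\le\widetilde I_{2/3}\le C_{\rm EA}$ [10, Proposition 5].

Conversely, suppose $\widetilde I_{2/3}=C_{\rm EA}$. Let $\omega=\Psi_{\mathsf{RB}}$ come from a maximizing input, and put $\tau=\omega_{\mathsf R}\otimes\omega_{\mathsf B}$. Then

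$$C_{\rm EA}\le\widetilde D_{2/3}(\omega\|\tau)\le D_{2/3}(\omega\|\tau)\le D_1(\omega\|\tau)\le C_{\rm EA}.$$

Let $(p_i,|i\rangle)$ and $(q_j,|j\rangle)$ be the eigenpairs of $\omega$ and $\tau$. The equality $D_{2/3}=D_1$ is equality in Jensen's inequality for the distribution $p_i|\langle i|j\rangle|^2$. It forces $p_i=e^{C_{\rm EA}}q_j$ on the support of that distribution.

Thus $\omega^{1/2}\tau^{1/2}=e^{-C_{\rm EA}/2}\omega$, and so

$$\operatorname{Tr}_{\mathsf R}[\omega_{\mathsf R}^{1/2}\omega^{1/2}]=e^{-C_{\rm EA}/2}\omega_{\mathsf B}^{1/2}.$$

The Sibson identity now gives $I_{1/2}=C_{\rm EA}$. ∎

**Proof of Theorem 1.** By (P2) and (P3), $\Lambda_\Phi(0)\ge0$. So (D1) shows that $E_{\rm sp}$ is nonnegative and nonincreasing.

Convex combinations of admissible pairs are admissible, and $\Lambda_\Phi(s)$ is convex in $\Phi$. Hence $E_{\rm sp}$ is convex, and locally Lipschitz on $(R_\infty,\infty)$.

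Let $R>R_\infty$. For the lower bound on the error, put $R'=R-c\log n/n$, with $c$ sufficiently large. Apply Proposition C.3 at rate $R'$, with $E=E_{\rm sp}(R')+1/n$ and $\beta=1/M$. The term $\beta e^{nR'}\le2n^{-c}$ is too small to satisfy its conclusion. Therefore $\varepsilon_{\rm MC}(n,R)\gtrsim e^{-nE}$.

For the upper bound, apply Proposition B.3 with $b=1$, rate $R+\delta_n$, and

$$E=E_{\rm sp}(R+2\delta_n)-2\delta_n.$$

If $E<0$, there is nothing to prove. Otherwise, alternative (I) would give $E_{\rm sp}(R+2\delta_n)\le E+\delta_n$ by (D1), a contradiction. So (II) holds. Local Lipschitz continuity turns both bounds into the stated estimate.

For $0<R<R_\infty$, use any fixed $E\ge0$. Alternative (I) is impossible for large $n$, because $E_{\rm sp}(R+2\delta_n)=\infty$. ∎

**Proof of Theorem 2.** The rate condition implies $R>\widetilde I_{2/3}\ge R_\infty$. The lower bound on $\varepsilon^\star$ thus follows from Theorem 1 and $\varepsilon_{\rm MC}\le\varepsilon^\star$.

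For the upper bound, apply Proposition B.3 with $b=1/2$ and $E=E_{\rm sp}(R+\delta_n)-2\delta_n$, which we may assume nonnegative. Since $R\ge\widetilde I_{2/3}+2E$, alternative (I) would hold on all of $[0,1]$ and contradict (D1). Hence

$$\varepsilon^\star(n,R)\lesssim e^{-nE}=e^{-nE_{\rm sp}(R)+O(\log n)}.$$

At an arbitrary rate, take $E=E_{\rm rc}(R)-3\delta_n$ instead. Alternative (I) would give $E_{\rm rc}(R)\le E+2\delta_n$, so (II) holds again. ∎

**Proof of Theorem 4.** Fix $s=1-\alpha$ and $n$, and put $Z(\rho)=V^\dagger K(\rho)^sV$. On positive definite invariant operators, consider the map

$$\rho\mapsto(u_{\mathsf A}Z(\rho)^{-1})^{1/(1+s)}.$$

It is continuous, order-preserving and homogeneous of degree $s/(1+s)<1$. It therefore preserves the order interval $[a^{-1}\mathbf 1,a\mathbf 1]$ for sufficiently large $a$, and has a fixed point. After normalization, we obtain an invariant state $\rho>0$ with

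$$\rho^{1+s}=q\,u_{\mathsf A}Z(\rho)^{-1}\quad\text{for some }q>0.$$

Apply Lemma B.1 with $O(s')=u_{\mathsf A}\rho^{-1-s'}$. Since $O(s)=Z(\rho)/q$, part (a) gives $e^{n\Lambda_\Phi(s)}\lesssim1/q$, with constants depending only on the dimensions.

Let $\Psi$ be the purified output for $\rho$. The Sibson maximizer is invariant, so it is at most $u_{\mathsf B}$. By (A1),

$$q\operatorname{Tr}u_{\mathsf A}=\operatorname{Tr}[\rho^{1+s}Z(\rho)]=\operatorname{Tr}[\Psi_{\mathsf{RB}}^{1-s}(\Psi_{\mathsf R}\otimes u_{\mathsf B})^s]\ge e^{-sI_\alpha(\mathscr N^{\otimes n})}.$$

Combining this with superadditivity and Proposition C.4,

$$\frac1nI_\alpha(\mathscr N^{\otimes n})\le I_\alpha^\infty\le\inf_\Phi I_\alpha^\Phi\le\frac1nI_\alpha(\mathscr N^{\otimes n})+\frac{c\log n}{(1-\alpha)n}.$$

This gives the convergence bound, and letting $n\to\infty$ gives the formula. ∎
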